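# Repeated Refinement of Kernels and the Contractivity of Fractional Heat Semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract**

A translation invariant refinable kernel $K$ on $\mathbb R^d$ generates nested reproducing kernel Hilbert spaces with kernels $\lambda^nK(2^n\cdot,2^n\cdot)$. We determine when regularized least squares along such a chain can be consistent in $L^p$ for all bounded input densities of compact support. For $p\ne2$, under a bound on the spectral density and explicit conditions on the parameters, this is possible exactly when $\lambda\ge2^{d-1-\min\{p,p'\}}$. The answer rests on a theorem about the fractional Laplacian: in every dimension and for $p\neq2$, the semigroup $e^{-t(-\Delta)^s}$ is contractive on $L^p$ if and only if $2s\le1+\min\{p,p'\}$. Contractivity therefore persists beyond order two, where positivity is lost. We prove this by extending the Stroock–Varopoulos inequality, with its best constant, to all orders between two and three.

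**Keywords:** refinement kernels, refinable kernels, translation invariant kernels, consistency, fractional Laplacian, contraction semigroups

## 1. Introduction

Xu and Zhang (2009) proposed to improve a kernel predictor by enlarging its reproducing kernel Hilbert space (RKHS) as data accumulate. They showed how to update the predictor cheaply and described the possible enlargements for several classes of kernels. At the end of their Section 2 they left open the convergence and consistency of the method. We answer this question for the translation invariant refinable kernels of their Section 5.6, with dyadic dilation. It turns out to be equivalent to a question about the fractional Laplacian, whose solution is the core of this paper.

We begin with the notions involved. A kernel $G$ is a *refinement kernel* for $K$ if the RKHS of $G$ contains that of $K$ isometrically. Let

$$K(x,y):=\frac1{(2\pi)^d}\int_{\mathbb R^d}e^{i(x-y,\xi)}k(\xi)\,d\xi,\tag{1}$$

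where $k\in L^1(\mathbb R^d)$ is even and nonnegative. By Theorem 27 of Xu and Zhang (2009), see also Xu and Zhang (2007), the kernel $\lambda K(2\cdot,2\cdot)$ is a refinement kernel for $K$ if and only if

$$k(\xi)=2^{-d}\lambda\,k(\xi/2)\quad\text{for almost every }\xi\text{ with }k(\xi)>0.\tag{2}$$

We write $\lambda=2^{d-2s}$ with $0<s<d/2$. The basic solution of (2) is

$$k(\xi):=|\xi|^{-2s}\chi_{[-1,1]^d}(\xi).\tag{3}$$

Repeated refinement of this kernel removes the frequency cutoff and leads to the norm $\|(-\Delta)^{s/2}f\|_2$. Thus the constant $\lambda$ selects a power of the Laplacian.

Throughout the paper, functions are real-valued, $1<p<\infty$, $p':=p/(p-1)$ and $t^{\langle a\rangle}:=|t|^a\operatorname{sgn}t$. Consistency in $L^p$ controls large errors when $p>2$ and allows outputs of infinite variance when $p<2$. We shall show that, for $p\neq2$, both the existence of an $L^p$-consistent refinable kernel (Theorem 10) and the contractivity of $e^{-t(-\Delta)^s}$ on $L^p(\mathbb R^d)$ (Theorem 5) are equivalent to

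$$2s\le1+\min\{p,p'\}.\tag{4}$$

Both results depend on the following inequality (Theorem 4), valid for $1<s<3/2$ and $p\ge2$:

$$\int_{\mathbb R^d}u^{\langle p-1\rangle}(-\Delta)^su\,dx\ \ge\ C_{p,s}\,\big\|(-\Delta)^{s/2}u^{\langle p/2\rangle}\big\|_2^2.\tag{5}$$

Its best constant is

$$C_{p,s}:=\frac{\Lambda(\beta/p)\,\Lambda(\beta/p')}{\Lambda(\beta/2)^2},\qquad\beta:=2s-1,\qquad\Lambda(a):=\Gamma(1+a)\cos\frac{\pi a}2,\tag{6}$$

which changes sign at $2s=1+p'$.

For $s\le1$ the semigroup is Markov, and (5) holds with the constant $4/(pp')$ (Stroock, 1984; Varopoulos, 1985). For $s>1$ the known results point the other way. The heat kernel changes sign and the maximum principle fails (Abatangelo et al., 2018). No differential operator of order higher than two generates a contraction semigroup on $L^p$ with $p\ne2$ (Langer and Maz'ya, 1999). The closest work is that of Li and Sire (2023), who gave counterexamples to lower bounds for the left side of (5) when $s>1$. We know of no published case in which $e^{-t(-\Delta)^s}$ is shown to be contractive with $s>1$ and $p\ne2$.

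For learning with a fixed kernel, consistency is well understood in the norm that matches the loss (Christmann and Steinwart, 2007; Köhler, 2023). Stronger norms have been treated under smoothness and embedding assumptions (Fischer and Steinwart, 2020). Here the loss is quadratic, the target is an arbitrary $L^p$ function, and the input density has no lower bound. We do not treat other expanding matrices, other losses or singular input distributions.

Our proof of (5) estimates a nonlocal energy through the crossings of pairs of levels, in the spirit of Nguyen (2006) and Antonucci et al. (2020). Power functions are the formal extremals, as they are in the Hardy inequalities of Bogdan et al. (2022) for $s<1$.

The paper has five sections. Section 2 describes the learning method and reduces its consistency to a deterministic statement. In Section 3 we prove (5) and characterize the contractive semigroups. Section 4 shows that consistent refinable kernels exist when (4) holds, and Section 5 shows that none exists otherwise.

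## 2. Learning by Repeated Refinement

Let $0<s<d/2$ and $\lambda=2^{d-2s}$. We call a nonzero kernel (1) a *refinable kernel of order $s$* if it satisfies (2) and $k(\xi)\le C|\xi|^{-2s}$ for some constant $C$. This bound follows from (2) when $\{k>0\}$ is a bounded neighborhood of the origin and $k$ is bounded outside every neighborhood of the origin.

The kernel $K_n:=\lambda^nK(2^n\cdot,2^n\cdot)$ has the spectral density $k_n:=4^{-ns}k(2^{-n}\cdot)$. By (2), these densities increase to a function $k_\infty$ which agrees with $k_n$ on $\{k_n>0\}$ and satisfies

$$k_\infty(2\xi)=4^{-s}k_\infty(\xi),\qquad k_\infty(\xi)\le C|\xi|^{-2s}.$$

For $n\le\infty$, let $\mathcal H_n$ consist of the functions $f$ such that $\hat f$ vanishes outside $\{k_n>0\}$ and

$$\|f\|^2:=\frac1{(2\pi)^d}\int_{\{k_\infty>0\}}\frac{|\hat f(\xi)|^2}{k_\infty(\xi)}\,d\xi<\infty.$$

For finite $n$ this is the RKHS of $K_n$.

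Let $(x_j,y_j)$ be independent copies of a random pair $(X,Y)$ in $\mathbb R^d\times\mathbb R$. We assume that $X$ has a bounded density $w$ of compact support and that $\mathbb E|Y|^p<\infty$. The regression function $f_*(x):=\mathbb E[Y\mid X=x]$ then lies in $L^p(w):=L^p(\mathbb R^d,w\,dx)$. After $m$ samples and $n_m$ refinements, the predictor is

$$f_m:=\operatorname*{argmin}_{f\in\mathcal H_{n_m}}\Big\{\frac1m\sum_{j=1}^m|f(x_j)-y_j|^2+\mu_m\|f\|^2\Big\}.$$

With $q:=\min\{p,2\}$, we fix any deterministic parameters such that

$$\mu_m\to0,\qquad4^{sn_m}\mu_m\to\infty,\qquad\lambda^{2n_m}\mu_m^{-2}\,m^{1/q-1}\to0.\tag{7}$$

The second condition says that the refined space resolves the smoothing length, and the third controls the sampling error. One may take $\mu_m=2^{-sn_m}$ and $n_m=\lfloor c\log m\rfloor$ with a small $c>0$. We call $K$ *$L^p$-consistent* if $\|f_m-f_*\|_{L^p(w)}\to0$ in probability for every pair $(X,Y)$ as above.

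We next remove the randomness. Write $K_x:=K_{n_m}(\cdot,x)$ and $\kappa_m:=\|K_x\|^2=\lambda^{n_m}K(0,0)$. For $f\in\mathcal H_{n_m}$ and $z\in L^1(w)$, set

$$\Sigma f:=\int f(x)K_x\,w(x)dx,\qquad S_mz:=(\Sigma+\mu_m)^{-1}\int z(x)K_x\,w(x)dx.\tag{8}$$

Then $\|S_mz\|_\infty\le\kappa_m\mu_m^{-1}\|z\|_{L^1(w)}$. The operator $S_m$ is symmetric with respect to $w\,dx$, so it has the same norm on $L^p(w)$ and on $L^{p'}(w)$. If $z\in L^2(w)$, then $S_mz$ is the minimizer over $\mathcal H_{n_m}$ of

$$\int|z-f|^2w\,dx+\mu_m\|f\|^2.\tag{9}$$

The following reduction uses a standard argument (see, for example, Smale and Zhou, 2007).

**Lemma 1** *The kernel $K$ is $L^p$-consistent if and only if $S_mz\to z$ in $L^p(w)$ for every bounded density $w$ of compact support and every $z\in L^p(w)$.*

**Proof** Let $f:=S_mf_*$ and $\zeta_j:=(y_j-f(x_j))K_{x_j}$. By (8), $\mathbb E\zeta_j=\mu_mf$. If $\hat\Sigma$ denotes the empirical version of $\Sigma$, then

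$$(\hat\Sigma+\mu_m)(f_m-f)=\frac1m\sum_{j=1}^m(\zeta_j-\mathbb E\zeta_j).$$

By symmetrization, the expected norm of the right side is at most

$$\frac2m\,\mathbb E\Big(\sum_j\|\zeta_j\|^2\Big)^{1/2}\le2m^{1/q-1}\big(\mathbb E\|\zeta_1\|^q\big)^{1/q}.$$

Hence

$$\mathbb E\|f_m-f\|_\infty\le2\,\frac{\kappa_m}{\mu_m}\Big(1+\frac{\kappa_m}{\mu_m}\Big)m^{1/q-1}\big(\mathbb E|Y|^q\big)^{1/q},$$

which tends to zero by (7). It remains to note that every $z\in L^p(w)$ is the regression function of $Y:=z(X)$. ■

## 3. Characterization of Contractive Semigroups

This section does not use the restriction $s<d/2$. In the first three subsections we fix $1<s<3/2$, so that $\beta=2s-1$ lies in $(1,2)$.

### 3.1 Level Crossings

For a nonnegative measurable function $\varphi$ on $\{(t,r):t<r\}$ and for $c\le c'$, we define

$$Q_\varphi(c,c')=Q_\varphi(c',c):=\iint_{c<t<r<c'}\varphi(t,r)\,dt\,dr,\qquad\Omega_\varphi(c):=\iint_{t<c<r}\frac{\varphi(t,r)}{(r-t)^{\beta+1}}\,dt\,dr.$$

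**Lemma 2** *For every $\theta\in C^1(\mathbb R)$, with the convention $0\cdot\infty=0$,*

$$\iint_{x<y}\frac{Q_\varphi(\theta(x),\theta(y))}{(y-x)^{\beta+2}}\,dx\,dy\le\frac1{\beta(\beta+1)}\int_{\mathbb R}|\theta'|^{\beta+1}\,\Omega_\varphi(\theta)\,dx.$$

**Proof** Fix $t<r$. Call a bounded component $J=(j_0,j_1)$ of $\{t<\theta<r\}$ a *crossing* if $\{\theta(j_0),\theta(j_1)\}=\{t,r\}$. Let $E_{t,r}$ be the set of pairs $x<y$ such that one of $\theta(x),\theta(y)$ is less than $t$ and the other is greater than $r$. Every such pair has a crossing between its two points. Therefore

$$\iint_{E_{t,r}}\frac{dx\,dy}{(y-x)^{\beta+2}}\le\sum_J\int_{-\infty}^{j_0}\!\int_{j_1}^\infty\frac{dy\,dx}{(y-x)^{\beta+2}}=\frac1{\beta(\beta+1)}\sum_J|J|^{-\beta}.$$

The Hölder inequality gives $(r-t)^{\beta+1}\le|J|^\beta\int_J|\theta'|^{\beta+1}dx$. Since the crossings are disjoint,

$$\sum_J|J|^{-\beta}\le(r-t)^{-\beta-1}\int_{\{t<\theta<r\}}|\theta'|^{\beta+1}dx.$$

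We multiply by $\varphi(t,r)$, integrate over $t<r$, and apply the Tonelli theorem on both sides. ■

### 3.2 Homogeneous Weights

For $a,b>0$ with $a+b=\beta$, let

$$\varphi_a(t,r):=ab\,\big(|t|^{a-1}|r|^{b-1}+|t|^{b-1}|r|^{a-1}\big).$$

This weight is chosen so that

$$Q_{\varphi_a}(c,c')=\big(c^{\langle a\rangle}-c'^{\langle a\rangle}\big)\big(c^{\langle b\rangle}-c'^{\langle b\rangle}\big).$$

The integral defining $\Omega_{\varphi_a}$ diverges at the diagonal, so we use two modifications:

$$\tilde\varphi_a:=\varphi_a-\frac{4ab}{\beta^2}\,\varphi_{\beta/2},\qquad\varphi^\varepsilon:=\varphi_{\beta/2}\,\chi_{\{r^{\langle\beta/2\rangle}-t^{\langle\beta/2\rangle}>\varepsilon\}}.$$

The first is nonnegative by the inequality between the arithmetic and geometric means. For the second,

$$Q_{\varphi^\varepsilon}(c,c')=\big(|c^{\langle\beta/2\rangle}-c'^{\langle\beta/2\rangle}|-\varepsilon\big)_+^2.$$

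With $B(x,y):=\Gamma(x)\Gamma(y)/\Gamma(x+y)$, we introduce the constant

$$\gamma_a:=-ab\,\big[B(a,1-\beta)+B(b,1-\beta)+B(a,b)\big].$$

Put $c:=1-\beta\in(-1,0)$, so that $a+b+c=1$. By the reflection formula, the bracket equals

$$\frac{\Gamma(a)\Gamma(b)\Gamma(c)}\pi\,(\sin\pi a+\sin\pi b+\sin\pi c).$$

The sum of the sines is $4\cos\frac{\pi a}2\cos\frac{\pi b}2\cos\frac{\pi c}2$. Since $\Gamma(c)<0$, we obtain

$$\gamma_a=\frac4\pi\,|\Gamma(1-\beta)|\,\sin\frac{\pi\beta}2\ \Lambda(a)\Lambda(b).\tag{10}$$

In particular, $\gamma_{\beta/2}>0$ and $C_{p,s}=\gamma_{\beta/p}/\gamma_{\beta/2}$.

**Lemma 3** *For $c\ne0$,*

$$|c|\,\Omega_{\tilde\varphi_a}(c)=\frac{4ab}{\beta^2}\gamma_{\beta/2}-\gamma_a.\tag{11}$$

*Moreover, there is a bounded function $e$ on $(0,\infty)$ with $e(0+)=0$ such that, for $\delta:=\varepsilon|c|^{-\beta/2}$,*

$$|c|\,\Omega_{\varphi^\varepsilon}(c)=\frac{2(\beta/2)^{\beta+1}}{\beta-1}\,\delta^{1-\beta}-\gamma_{\beta/2}+e(\delta).\tag{12}$$

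**Proof** By symmetry and homogeneity we may take $c=1$. For $0<\eta<1$, substitute $t=r\tau$ and integrate in $r$ to get

$$\iint_{\substack{t<1<r\\t/r<1-\eta}}\frac{\varphi_a(t,r)}{(r-t)^{\beta+1}}\,dt\,dr=ab\int_0^{1-\eta}\frac{\tau^{a-1}+\tau^{b-1}}{(1-\tau)^\beta}\,d\tau+ab\int_0^\infty\frac{\tau^{a-1}+\tau^{b-1}}{(1+\tau)^{\beta+1}}\,d\tau.$$

The last integral is $B(a,b+1)+B(a+1,b)=B(a,b)$. Also,

$$\int_0^1(\tau^{a-1}-1)(1-\tau)^{-\beta}d\tau=B(a,1-\beta)-\frac1{1-\beta}.$$

Thus, as $\eta\to0$, the double integral equals

$$\frac{2ab}{\beta-1}\,\eta^{1-\beta}-\gamma_a+o(1).\tag{13}$$

For $\tilde\varphi_a$ the divergent terms cancel, and (11) follows.

To prove (12), let $\nu:=2/\beta$ and substitute $t=y^{\langle\nu\rangle}$, $r=z^\nu$. Then $\varphi_{\beta/2}\,dt\,dr=2\,dy\,dz$. On the quadrant $y<1<z$, define

$$F(y,z):=2\big(z^\nu-y^{\langle\nu\rangle}\big)^{-\beta-1}-2\big(\nu(z-y)\big)^{-\beta-1}.$$

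This function is $O((z-y)^{-\beta})$ near the corner and $O((z-y)^{-\beta-1})$ elsewhere. It is therefore integrable, because $1<\beta<2$. The integral of $(z-y)^{-\beta-1}$ over the part of the quadrant where $z-y>\varepsilon$ is $\varepsilon^{1-\beta}/(\beta-1)$. Hence

$$\Omega_{\varphi^\varepsilon}(1)=\frac{2\nu^{-\beta-1}}{\beta-1}\,\varepsilon^{1-\beta}+\iint_{z-y>\varepsilon}F\,dy\,dz.$$

It remains to show that the integral of $F$ over the whole quadrant is $-\gamma_{\beta/2}$.

We exhaust the quadrant by the sets where $y/z<1-\eta$. The first term of $F$ contributes (13), with $a=b=1/\nu$ and with $\eta$ replaced by $1-(1-\eta)^\nu=\nu\eta+O(\eta^2)$. For the second term, the substitution $y=z\tau$ gives

$$\iint_{\substack{y<1<z\\y/z<1-\eta}}\frac{dy\,dz}{(z-y)^{\beta+1}}=\frac{1-(1-\eta)^\beta}{\beta(\beta-1)\eta^\beta}=\frac{\eta^{1-\beta}}{\beta-1}+o(1).$$

The divergent terms cancel again, leaving $-\gamma_{\beta/2}$. ■

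### 3.3 The Stroock–Varopoulos Inequality beyond Order Two

**Theorem 4** *Let $d\ge1$, $1<s<3/2$ and $2\le p<\infty$. For every Schwartz function $u$ on $\mathbb R^d$, both sides of (5) are finite and (5) holds. The constant (6) cannot be increased.*

**Proof** We start with $d=1$. Set

$$a:=\beta/p,\qquad b:=\beta/p',\qquad\theta:=u^{\langle p/\beta\rangle},\qquad v:=u^{\langle p/2\rangle}.$$

Then $u=\theta^{\langle a\rangle}$, $u^{\langle p-1\rangle}=\theta^{\langle b\rangle}$ and $v=\theta^{\langle\beta/2\rangle}$. Since $p>\beta$, the function $\theta$ is $C^1$, and $\theta'=0$ wherever $\theta=0$. We shall compare both sides of (5) with

$$I:=\frac1{\beta(\beta+1)}\int_{\{\theta\ne0\}}\frac{|\theta'|^{\beta+1}}{|\theta|}\,dx.$$

This number is finite. Indeed, with $\alpha:=p-\beta>0$, the integrand is a multiple of $|u|^{\alpha-1}|u'|^{\beta+1}$, and $u'$ is bounded. Integration by parts gives

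$$\alpha\int(|u|+\varepsilon)^{\alpha-1}|u'|^2dx=-\int\big((|u|+\varepsilon)^\alpha-\varepsilon^\alpha\big)(\operatorname{sgn}u)\,u''\,dx.$$

The right side stays bounded as $\varepsilon\to0$, so the Fatou lemma applies.

Write $\Delta_hf:=f(\cdot+h)-f$ and define

$$\mathcal D(f,g):=\int_0^\infty\Big(\int_{\mathbb R}\big(h^2f'g'-\Delta_hf\,\Delta_hg\big)\,dx\Big)\frac{dh}{h^{\beta+2}}.$$

By the Plancherel theorem,

$$\mathcal D(f,g)=\frac A{2\pi}\int_{\mathbb R}|\xi|^{2s}\hat f\,\overline{\hat g}\,d\xi,\qquad A:=\int_0^\infty\frac{h^2-2+2\cos h}{h^{\beta+2}}\,dh\in(0,\infty).$$

This holds when $f$ is a Schwartz function and $g\in H^1(\mathbb R)$. It also holds when $f=g\in H^1(\mathbb R)$, possibly with the value $+\infty$. It therefore suffices to prove that $\mathcal D(v,v)$ is finite and that $\mathcal D(u,u^{\langle p-1\rangle})\ge C_{p,s}\mathcal D(v,v)$.

We have $u'\,(u^{\langle p-1\rangle})'=\frac4{pp'}|v'|^2$ and $\frac4{pp'}=\frac{4ab}{\beta^2}$. The terms containing derivatives thus cancel in the following difference, and Lemma 2 with (11) gives

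$$\frac4{pp'}\mathcal D(v,v)-\mathcal D(u,u^{\langle p-1\rangle})=\iint_{x<y}\frac{Q_{\tilde\varphi_a}(\theta(x),\theta(y))}{(y-x)^{\beta+2}}\,dx\,dy\le\Big(\frac4{pp'}\gamma_{\beta/2}-\gamma_a\Big)I.\tag{14}$$

In particular, $\mathcal D(v,v)$ is finite.

We claim next that

$$\mathcal D(v,v)\ge\gamma_{\beta/2}\,I.\tag{15}$$

Let $\Phi(t):=(|t|-\varepsilon)_+^2$. The function $t^2-\Phi(t)$ is convex, and $\Delta_hv$ is an average of translates of $hv'$. The Jensen inequality yields

$$\int\big(h^2|v'|^2-|\Delta_hv|^2\big)dx\ge\int\Phi(hv')\,dx-\int\Phi(\Delta_hv)\,dx.$$

We integrate this against $h^{-\beta-2}dh$. The first term on the right gives

$$\frac{2\varepsilon^{1-\beta}}{(\beta-1)\beta(\beta+1)}\int|v'|^{\beta+1}dx.\tag{16}$$

The second gives the left side of Lemma 2 for the weight $\varphi^\varepsilon$, which we bound by that lemma and (12). Since

$$|v'|^{\beta+1}=(\beta/2)^{\beta+1}\,|\theta|^{\beta(\beta-1)/2-1}\,|\theta'|^{\beta+1}\quad\text{on }\{\theta\ne0\},$$

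and $v'=0$ almost everywhere on $\{\theta=0\}$, the first term of (12) contributes exactly (16). We are left with

$$\mathcal D(v,v)\ge\frac1{\beta(\beta+1)}\int_{\{\theta\ne0\}}\frac{|\theta'|^{\beta+1}}{|\theta|}\,\big(\gamma_{\beta/2}-e(\varepsilon/|v|)\big)\,dx.$$

Dominated convergence as $\varepsilon\to0$ proves (15).

The coefficient of $I$ in (14) is nonnegative by (11). We may therefore insert (15) into (14), which gives

$$\mathcal D(u,u^{\langle p-1\rangle})\ge\frac{\gamma_a}{\gamma_{\beta/2}}\,\mathcal D(v,v).$$

By (10), this is (5) for $d=1$.

For $d>1$, the symbol $|\xi|^{2s}$ is a positive multiple of $\int_{\mathbb S^{d-1}}|(\xi,\omega)|^{2s}d\omega$. Each side of (5) is consequently the integral of its one-dimensional counterpart over all lines, with respect to the same measure. The bounds obtained above decay rapidly with the distance of the line from the origin, so these integrals are finite. This proves (5) in every dimension.

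We turn to optimality, first for $d=1$. Let $\eta(t):=\exp(-1/(1-t^2))$ for $|t|<1$ and $\eta(t):=0$ otherwise. For $R\ge1$, set

$$u_R(x):=x^{\langle a\rangle}\,\eta(R^{-1}\log|x|).$$

The functions $u_R$, $u_R^{\langle p/2\rangle}$ and $u_R^{\langle p-1\rangle}$ all belong to $C_c^\infty(\mathbb R)$. For a Schwartz function $f$, comparison of Fourier transforms gives

$$A(-\Delta)^sf(x)=\int_0^\infty\frac{f(x+h)+f(x-h)-2f(x)-h^2f''(x)}{h^{\beta+2}}\,dh.$$

Take $f=u_R$, $x=e^{Rt}$ and $h=x\tau$. After division by $x^a$, the numerator is $O(\min\{\tau^2,\tau^4\})$, uniformly in $R$ and $t$. Hence $Ax^{1+b}(-\Delta)^su_R(x)$ converges boundedly to $\eta(t)J_a$ as $R\to\infty$, where

$$J_a:=\int_0^\infty\frac{(1+\tau)^a+(1-\tau)^{\langle a\rangle}-2-a(a-1)\tau^2}{\tau^{\beta+2}}\,d\tau.$$

To evaluate $J_a$, note that for $-1<a<0$ and $0<z<-a$ the Mellin transform of $(1+\tau)^a+(1-\tau)^{\langle a\rangle}$ is

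$$B(z,-a-z)+B(z,1+a)-B(1+a,-a-z).$$

Subtracting the two Taylor terms continues this transform to $-4<\operatorname{Re}z<-2$. We set $z=-1-\beta$ and continue analytically to $-1<a<2$. The identity $\Gamma(x+1)=x\Gamma(x)$ then gives $J_a=\gamma_a/(\beta(\beta+1))$. It follows that

$$\lim_{R\to\infty}\frac A{2R}\int u_R^{\langle p-1\rangle}(-\Delta)^su_R\,dx=\frac{\gamma_a}{\beta(\beta+1)}\int\eta^p\,dt.$$

The same computation applies to $\|(-\Delta)^{s/2}u_R^{\langle p/2\rangle}\|_2^2$, with $\beta/2$ in place of $a$ and $\eta^{p/2}$ in place of $\eta$. The ratio of the two quantities therefore tends to $C_{p,s}$.

For $d>1$ we use $u_R(x_1)\eta(\varepsilon x_2)\cdots\eta(\varepsilon x_d)$. After rescaling, the symbol becomes $(\xi_1^2+\varepsilon^2\xi_2^2+\dots+\varepsilon^2\xi_d^2)^s$. By dominated convergence, the ratio tends to the one-dimensional ratio as $\varepsilon\to0$. ■

### 3.4 Contractivity

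We call $e^{-t(-\Delta)^s}$ *contractive on $L^p$* if $\|e^{-t(-\Delta)^s}u\|_p\le\|u\|_p$ for all $t>0$ and all $u\in L^2\cap L^p$.

**Theorem 5** *Let $d\ge1$, $s>0$ and $p\ne2$. Then $e^{-t(-\Delta)^s}$ is contractive on $L^p(\mathbb R^d)$ if and only if (4) holds. For $p>2$, this is also equivalent to*

$$\int_{\mathbb R^d}u^{\langle p-1\rangle}(-\Delta)^su\,dx\ge0\quad\text{for all Schwartz functions }u.\tag{17}$$

**Proof** By duality we may assume that $p>2$. Write $u_t:=e^{-t(-\Delta)^s}u$. If the semigroup is contractive, the Hölder inequality gives $\int u^{\langle p-1\rangle}(u-u_t)\,dx\ge0$. Dividing by $t$ and letting $t\to0$ yields (17).

Conversely, assume (17) and let $\hat u\in C_c^\infty(\mathbb R^d\setminus\{0\})$. Each $u_t$ is a Schwartz function, and

$$\frac d{dt}\|u_t\|_p^p=-p\int u_t^{\langle p-1\rangle}(-\Delta)^su_t\,dx\le0.$$

Such functions $u$ are dense in $L^2\cap L^p$, so the semigroup is contractive.

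For $s\le1$, the semigroup acts by convolution with probability densities, and (4) holds. For $1<s<3/2$, Theorem 4 shows that (17) is equivalent to $C_{p,s}\ge0$. By (6), this means $\beta\le p'$, which is (4).

Finally, let $s\ge3/2$, so that (4) fails. Choose $s_0<3/2$ with $2s_0>1+p'$. The function $z\mapsto\exp(-tz^{s_0/s})$ is the Laplace transform of a probability measure on $(0,\infty)$. Contractivity for $s$ would thus imply contractivity for $s_0$, which we have excluded. ■

For example, the semigroup with $2s=5/2$ is contractive exactly for $3/2\le p\le3$. When $2s\ge3$, only $p=2$ remains.

## 4. Existence of Consistent Refinable Kernels

In this section $0<s<d/2$, and $K$ is the kernel with spectral density (3). Let $\mathcal R:=(-\Delta)^{-s}$ be the Riesz potential. By the Hardy–Littlewood–Sobolev theorem (Stein, 1970), it is bounded from $L^{q_1}$ to $L^{q_2}$ whenever $1<q_1<q_2<\infty$ and $1/q_1=1/q_2+2s/d$. For a bounded density $w$ of compact support, we set $Tg:=\mathcal R(wg)$.

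**Lemma 6** *Let $p>2$ and assume (4). Then $T$ is bounded on $L^p(w)$, and*

$$\|Tg\|_{L^p(w)}\le\|Tg+\mu g\|_{L^p(w)},\qquad g\in L^p(w),\ \mu>0.$$

**Proof** Take $q_2:=pd/(d-2s)$ and the corresponding $q_1$. Then

$$1<q_1<p<q_2,\qquad\frac1{q_1}+\frac{p-1}{q_2}=1.$$

The inequalities show that $T$ is bounded. The equality shows that the functional $F\mapsto\int F\,(\mathcal RF)^{\langle p-1\rangle}dx$ is continuous on $L^{q_1}$. By (17), this functional is nonnegative when $\hat F\in C_c^\infty(\mathbb R^d\setminus\{0\})$, and hence on all of $L^{q_1}$. Taking $F=wg$, we obtain

$$\int|Tg|^pw\,dx\le\int(Tg+\mu g)\,(Tg)^{\langle p-1\rangle}w\,dx.$$

The Hölder inequality completes the proof. ■

**Proposition 7** *If $p\ne2$ and (4) holds, then the kernel with spectral density (3) is $L^p$-consistent.*

**Proof** We first show that

$$\limsup_{m\to\infty}\|S_m\|_{L^p(w)\to L^p(w)}\le1.\tag{18}$$

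By the symmetry of $S_m$, we may assume for this purpose that $p>2$. Let $T_mg:=\int g(x)K_x\,w(x)dx$. Then $(T-T_m)g$ is obtained from $wg$ by the Fourier multiplier $4^{-sn_m}M(2^{-n_m}\xi)$, where

$$M(\xi):=|\xi|^{-2s}\big(1-\chi_{[-1,1]^d}(\xi)\big).$$

The function $M$ is an $L^p$ multiplier. To see this, let $\rho\in C_c^\infty((-1,1)^d)$ equal $1$ near the origin. A dyadic decomposition shows that $|\xi|^{-2s}(1-\rho(\xi))$ is the Fourier transform of an integrable function. Its product with $1-\chi_{[-1,1]^d}$ is $M$, and the characteristic function of a cube is an $L^p$ multiplier by the theorem of M. Riesz (Stein, 1970).

Consequently, the norm $\varepsilon_m$ of $T-T_m$ on $L^p(w)$ is at most $C\|w\|_\infty4^{-sn_m}$. By (7), $\varepsilon_m/\mu_m\to0$.

Given $z\in L^p(w)$, put $g:=(z-S_mz)/\mu_m$. By (8), $S_mz=T_mg$ and $z=T_mg+\mu_mg$. With all norms taken in $L^p(w)$, Lemma 6 gives

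$$\|S_mz\|\le\|Tg+\mu_mg\|+\varepsilon_m\|g\|\le\|z\|+2\varepsilon_m\|g\|\le\|z\|+\frac{2\varepsilon_m}{\mu_m}\big(\|z\|+\|S_mz\|\big).$$

This proves (18).

Now let $p\neq2$ be as in the statement, and let $z$ be a Schwartz function whose Fourier transform has compact support. Then $z\in\mathcal H_{n_m}$ for large $m$. Comparison with $f=z$ in (9) shows that $S_mz\to z$ in $L^2(w)$. If $p<2$, convergence in $L^p(w)$ follows at once. If $p>2$, then (18) gives weak convergence in $L^p(w)$ and

$$\limsup_m\|S_mz\|_{L^p(w)}\le\|z\|_{L^p(w)},$$

so uniform convexity gives convergence in norm.

These functions $z$ are dense in $L^p(w)$. By (18), the convergence extends to all of $L^p(w)$, and Lemma 1 applies. ■

## 5. Characterization of Consistent Refinement

We now let $K$ be an arbitrary refinable kernel of order $s$. Two properties of $\mathcal H_\infty$ will be needed, and both follow from $k_\infty\le C|\xi|^{-2s}$.

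First, the union of the spaces $\mathcal H_n\cap L^2$, $n<\infty$, is dense in $\mathcal H_\infty$. This is seen by restricting $\hat f$ to $\{k_n>0\}\cap\{|\xi|>1/n\}$. Second, splitting $\hat f$ at $|\xi|=1$ and using $s<d/2$, we have

$$\|\rho f\|_{H^s(\mathbb R^d)}\le C_\rho\|f\|,\qquad f\in\mathcal H_\infty,\ \rho\in C_c^\infty(\mathbb R^d).\tag{19}$$

The next lemma shows that when (4) fails, bounded data on a thin layer can force a large predictor.

**Lemma 8** *Let $p>2$, $2s>1+p'$ and $N>0$. There exist bounded functions $W\ge0$ and $z$ of compact support such that the minimizer $u\in\mathcal H_\infty$ of*

$$\mathcal J(f):=\int|z-f|^2W\,dx+\|f\|^2$$

*satisfies $\|u\|_{L^p(W)}>N\|z\|_{L^p(W)}$.*

**Proof** Choose a nonzero even $h_0\in C_c^\infty(\mathbb R^d)$, set $h:=-\partial_1(h_0*h_0)$, and define $\psi$ by $\hat\psi:=k_\infty\hat h$. Then $\psi$ is smooth and odd, it belongs to $\mathcal H_\infty$, and

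$$(f,\psi)_{\mathcal H_\infty}=\int fh\,dx,\qquad\partial_1\psi(0)=\frac1{(2\pi)^d}\int\xi_1^2\,k_\infty\,\hat h_0^2\,d\xi>0.$$

By the implicit function theorem, there is a box $V=(-\ell,\ell)\times V'$ on whose closure $\partial_1\psi>0$, and such that $\psi(\cdot,x')$ has a zero in $(-\ell/2,\ell/2)$ for each $x'\in V'$. For small $\delta>0$, let

$$L:=\{x\in V:|\psi(x)|<\delta\}.$$

Each section $L_{x'}$ is an interval of length comparable to $\delta$.

Fix a ball $E$ containing $V$ and the support of $h$. Fix also $\sigma\le s$ with $1+p'<2\sigma<3$. We define

$$z:=\delta^{-1}\psi\,\chi_L,\qquad W:=\delta^{-2\sigma}\chi_L+\chi_{E\setminus L}.$$

Below, the positive constants $c$ and $C$ do not depend on $\delta$. Clearly $\|z\|_{L^p(W)}^p\le C\delta^{1-2\sigma}$.

We first bound $\mathcal J(u)$ from below. Let $\rho\in C_c^\infty(\mathbb R^d)$ equal $1$ on $V$, and put

$$H(x'):=\|(\rho u)(\cdot,x')\|_{H^\sigma(\mathbb R)}^2.$$

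By (19), $\int H\,dx'\le C\|u\|^2$. Since $1/2<\sigma<3/2$, functions in $H^\sigma(\mathbb R)$ are Hölder continuous of order $\sigma-1/2$. The squared oscillation of $u$ on $L_{x'}$ is thus at most $C\delta^{2\sigma-1}H(x')$ for almost every $x'$.

On the same interval, $z$ increases from $-1$ to $1$ with derivative comparable to $1/\delta$. Its squared distance in $L^2(L_{x'})$ from any constant is therefore at least $c\delta$. It follows that

$$c\delta\le2\int_{L_{x'}}|z-u|^2dx_1+C\delta^{2\sigma}H(x').$$

Multiplying by $\delta^{-2\sigma}$ and integrating over $V'$, we find that $\mathcal J(u)\ge c\delta^{1-2\sigma}$.

The minimizer satisfies $(u,g)_{\mathcal H_\infty}=\int(z-u)g\,W\,dx$ for all $g\in\mathcal H_\infty$. The choice $g=u$ gives $\mathcal J(u)=\int(z-u)z\,W\,dx$. The choice $g=\psi$ then gives

$$\delta\,\mathcal J(u)=\int uh\,dx+\int_{E\setminus L}u\psi\,dx\le C\int_E|u|\,dx\le C\|u\|_{L^p(W)}.$$

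Altogether,

$$\frac{\|u\|_{L^p(W)}}{\|z\|_{L^p(W)}}\ge c\,\delta^{1-(2\sigma-1)/p'}.$$

The exponent is negative, so a sufficiently small $\delta$ proves the lemma. ■

Refinability lets us reproduce this example at every dyadic scale. We use this to find a single density on which the method fails.

**Proposition 9** *If $p\ne2$ and (4) fails, then no refinable kernel of order $s$ is $L^p$-consistent.*

**Proof** By Lemma 1 and the uniform boundedness principle, it suffices to find $w$ for which the operators $S_m$ are not uniformly bounded on $L^p(w)$. By symmetry we may assume that $p>2$.

Let $\mathcal W$ be the set of probability densities on $[-1,1]^d$ that are bounded by $1$. It is complete in the $L^1$ metric. Let $\mathcal W_N$ consist of those $w\in\mathcal W$ for which

$$\|S_mg\|_{L^p(w)}\le N\|g\|_{L^p(w)}$$

for all $m$ and all bounded Borel functions $g$. For fixed $m$ and $g$, formula (8) shows that $S_mg$ depends continuously on $w$, in the uniform norm. Hence $\mathcal W_N$ is closed. By the Baire theorem, it remains to show that $\mathcal W_N$ has empty interior.

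Take $W,z,u$ from Lemma 8. Let $j_m$ be the largest integer with $\mu_m4^{sj_m}\|W\|_\infty\le1$. By (7), both $j_m$ and $n_m-j_m$ tend to infinity.

Fix $w\in\mathcal W$ and a small ball $U$ centered at the origin. For large $m$, choose $w_m\in\mathcal W$ such that

$$w_m(x)=\mu_m4^{sj_m}\,W(2^{j_m}x)\ \text{ on }U,\qquad\|w_m-w\|_1\le2|U|.$$

This is done by changing $w$ on $U$ and correcting the total mass outside $U$.

Consider (9) with the density $w_m$ and the target $z(2^{j_m}\cdot)$. The map $f\mapsto f(2^{j_m}\cdot)$ carries $\mathcal H_{n_m-j_m}$ onto $\mathcal H_{n_m}$ and multiplies $\|f\|^2$ by $2^{j_m(2s-d)}$. Up to a constant factor, the problem therefore becomes that of minimizing

$$\mathcal J(f)+\int|f|^2W_m\,dx,\qquad f\in\mathcal H_{n_m-j_m},$$

where $0\le W_m\le4^s\|W\|_\infty$ and $W_m$ vanishes on $2^{j_m}U$. Let $u_m$ be the minimizer.

For each fixed $f\in\mathcal H_n\cap L^2$ with $n<\infty$, the integral $\int|f|^2W_m\,dx$ tends to zero. Thus $\limsup_m\mathcal J(u_m)\le\mathcal J(f)$. These functions $f$ are dense in $\mathcal H_\infty$, so $\mathcal J(u_m)\to\mathcal J(u)$. Since

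$$\mathcal J(u_m)-\mathcal J(u)=\int|u_m-u|^2W\,dx+\|u_m-u\|^2,$$

we have $u_m\to u$ in $L^2(W)$. The Fatou lemma now gives, for large $m$,

$$\|u_m\|_{L^p(W+W_m)}>N\|z\|_{L^p(W)}=N\|z\|_{L^p(W+W_m)}.$$

Undoing the dilation, we conclude that $w_m\notin\mathcal W_N$. As $U$ can be arbitrarily small, $w$ is not an interior point of $\mathcal W_N$. ■

We can now state the characterization announced in the introduction.

**Theorem 10** *Let $p\ne2$, $0<s<d/2$ and $\lambda=2^{d-2s}$, and let the parameters satisfy (7). The following statements are equivalent.*

1. *Some refinable kernel of order $s$ is $L^p$-consistent.*
2. *The kernel with spectral density (3) is $L^p$-consistent.*
3. *The semigroup $e^{-t(-\Delta)^s}$ is contractive on $L^p(\mathbb R^d)$.*
4. *The refinement constant satisfies $\lambda\ge2^{d-1-\min\{p,p'\}}$.*

**Proof** Statement 4 is condition (4), which is equivalent to statement 3 by Theorem 5. It implies statement 2 by Proposition 7, and hence statement 1. Statement 1 implies it by Proposition 9. ■

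Since $K_n(x,x)=\lambda^nK(x,x)$, the theorem gives the least rate at which the kernel must grow under refinement. On $\mathbb R^3$, for instance, the limiting semigroup preserves positivity only when $\lambda\ge2$, while consistency in $L^4$ is possible exactly when $\lambda\ge2^{2/3}$.
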